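# Pessimistic Regression Is Necessary and, Given an RL Solver, Sufficient for Efficient Offline Learning from Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline policy learning from observations (PLfO) combines action-free reward data with reward-free dynamics data. Under partial coverage, it can be solved with polynomially many samples by fitting the reward adversarially. We show that this step, which we call *pessimistic regression*, is computationally unavoidable. For every class of $[0,1]$-valued rewards, four realizable, distribution-free problems are polynomial-time equivalent: *1)* PLfO with one decision state and two actions, *2)* one-step, two-action offline reinforcement learning (RL) with an unknown behavioral policy, *3)* PLfO in arbitrary MDPs under density-ratio coverage, given a weight-based offline RL solver, and *4)* pessimistic regression. For noiseless binary rewards, the equivalence extends to one-step imitation, with or without expert actions, and to one-sided reliable learning. We then classify generalized linear rewards with monotone piecewise-linear links. Assuming that learning with errors is hard, the four problems are solvable in polynomial time exactly when the link has no flat piece above its minimum. Thus ReLU rewards are tractable, while linear rewards clipped from above are not.

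## 1 Introduction

Offline RL learns from logged data, which seldom cover every policy. The usual remedy is pessimism: a policy is scored by the least favorable hypothesis that fits the data. This lets the learner compete with any covered policy under general function approximation (Xie et al., 2021; Cheng et al., 2022).

Li, Boots and Cheng (2023) carried this principle to offline PLfO, where rewards and actions come in separate datasets. They observed that offline RL, imitation learning (IL) and IL from observations (ILfO) all reduce to PLfO. Their algorithm, MAHALO, trains a reward function to fit the labels while making the current policy look bad. They asked experimentally when this adversarial step matters, compared with ordinary reward prediction.

Their guarantee is statistical and assumes that the adversary's problem is solved exactly. That problem can be nonconvex even when reward prediction is easy. Hardness of one objective, however, says little about the learning task, since an algorithm only has to return a good policy. It might do so without representing any reward function. We therefore ask which reward classes allow efficient learning under partial coverage by *any* algorithm.

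**Table 1.** Each problem is polynomial-time equivalent to pessimistic regression for the listed reward classes.

| Problem | Data | Environment | Reward classes |
|---|---|---|---|
| Selection | $(s,r,s')$ and $(s,a,s')$ | one decision state, two actions | all |
| One-step RL | $(s,a,r,s')$ | one step, two actions | all |
| General PLfO | $(s,r,s')$ and $(s,a,s')$ | any MDP, with a solver | all |
| One-step ILfO | expert $(s,s')$, and $(s,a,s')$ | one decision state, two actions | noiseless binary |
| One-step IL | expert $(s,a,s')$ | one step, two actions | noiseless binary |

We make two contributions. First, we prove the equivalences in Table 1. From any efficient learner for one of the small problems, we extract a reward function that does almost as well on MAHALO's reward objective as the true reward. We then show that this subroutine and a solver for known rewards suffice for general PLfO. In this sense the reductions of Li et al. can be reversed.

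Second, we locate the boundary of tractability for monotone piecewise-linear functions of a linear score, assuming the hardness of learning with errors (LWE). Reward prediction is easy for all these classes, and polynomially many samples suffice for policy learning. Yet one flat piece above the minimum rules out every polynomial-time learner. This holds even for a two-action contextual bandit whose data come from an optimal policy. Appendix A discusses earlier work.

## 2 Preliminaries

**Markov decision process.** We consider an MDP with discount $\gamma\in[0,1)$ and write $z=(s,a,s')$ for a transition. The reward depends on an *observation* $x=x(s,s')$, which the learner can compute efficiently. Let $d^\pi$ be the normalized discounted occupancy of transitions, and let $J(\pi)=\mathbb E_{d^\pi}[R(x)]$ be the normalized return. One-step problems have $\gamma=0$.

**Reward classes.** For a size parameter $n$, observations and labels $r\in[0,1]$ have $\mathrm{poly}(n)$ bits. A reward class $\mathcal G$ specifies, for each $n$, a set of conditional laws of $r$ given $x$. The true law belongs to this set, and $R(x)=\mathbb E[r\mid x]$. The class is *noiseless* if $r=R(x)$, in which case we identify it with a set of functions. A *labeled sample* from $\nu$ is a pair $(x,r)$ with $x\sim\nu$.

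**Efficiency.** An algorithm draws independent samples and must succeed with probability at least $1-\delta$, for every reward in the class and all distributions satisfying the stated promise. It is *efficient* if its running time is polynomial in $n,1/\epsilon,1/\delta$ and, where present, the parameters $\alpha,B,C\ge1$. Output functions are circuits and need not belong to $\mathcal G$. One-step policies are circuits computing action probabilities.

**Reliable learning.** Let $\mathcal G$ be noiseless and binary. A *negative reliable learner* (Kalai, Kanade and Mansour, 2012) receives examples $(x,b)$ with $b\in\{0,1\}$. It is promised that some $g\in\mathcal G$ has no false negatives, meaning $\mathbb E[b(1-g)]=0$. It must return a $[0,1]$-valued function $h$, read as a randomized classifier, such that for every such $g$,
$$\mathbb E[b(1-h)]\le\epsilon,\qquad \mathbb E[(1-b)h]\le\mathbb E[(1-b)g]+\epsilon .$$

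**Learning with errors.** Only our hardness result uses the following assumption.

**Assumption 2.1 (LWE).** There are an efficiently computable modulus $8\le q(\ell)\le\mathrm{poly}(\ell)$ and a noise law on the integers $|e|\le q/4$ with the following property. For a uniform secret $\mathbf s\in\mathbb Z_q^\ell$, no randomized polynomial-time algorithm distinguishes samples $(\mathbf a,\langle\mathbf a,\mathbf s\rangle+e\bmod q)$, with $\mathbf a$ uniform, from uniform samples with constant advantage.

By Regev (2009), this holds unless worst-case lattice problems have polynomial-factor approximations in quantum polynomial time. Truncating his noise at $q/4$ changes it negligibly.

## 3 Offline PLfO as a Computational Problem

### 3.1 Problem Formulation

In **general PLfO**, the learner receives dynamics samples $z\sim\mu$, whose next states follow the MDP, and labeled samples from an arbitrary $\nu$. An unknown comparator $\pi^*$ is covered by both sources:
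$$w^*(s,a):=\frac{d^{\pi^*}(s,a)}{\mu(s,a)}\le B,\qquad d^{\pi^*}(x)\le C\nu(x).$$
Optimizing even a known reward can be hard. We therefore give the learner a subroutine for that task.

**Definition 3.1 (Solver).** A $\xi$-solver takes a function $y(z)\in[0,1]$, with which it may label dynamics data. It returns a policy $\pi$ and a weight function $w(z)\in[0,B]$ such that
$$\mathbb E_\mu[wy]\ge\mathbb E_\mu[w^*y]-\xi,\qquad J(\pi)\ge\mathbb E_\mu[wR]-\xi. \tag{1}$$

The learner must return a policy, possibly a mixture, with $J(\hat\pi)\ge J(\pi^*)-\epsilon-2\xi$. Solver calls and evaluations of returned weights count as single steps.

Condition (1) is what weight-based offline RL provides (Jiang and Huang, 2020). Suppose that finite classes contain $(\pi^*,w^*)$ and the true $Q^\pi$ of each candidate policy, and that the initial distribution $d_0$ is known. Keep the pairs $(\pi,w)$ for which the estimate of
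$$(1-\gamma)f(d_0,\pi)+\mathbb E_\mu\big[w(s,a)\,(\gamma f(s',\pi)-f(s,a))\big]$$
is near zero for every critic $f$. Among these pairs, maximize the estimate of $\mathbb E_\mu[wy]$. The displayed quantity vanishes at $(\pi^*,w^*)$, and equals $J(\pi)-\mathbb E_\mu[wR]$ at $f=Q^\pi$. Uniform convergence gives (1).

### 3.2 Relation to Existing Formulations

We next define small instances of the formulations that PLfO unifies. None involves a solver.

**Selection.** There is one decision state, and action $a\in\{0,1\}$ produces $x\sim D_a$. The learner receives unlabeled samples from $D_0$ and $D_1$, and labeled samples from $D_{a^*}$ for an unknown $a^*$. It must achieve $J(\hat\pi)\ge J(a^*)-\epsilon$. This is PLfO with $B=2$ and $C=1$. It would be trivial if the reward data recorded the action.

**One-step RL.** The initial state is a pair $s=(x_0,x_1)$ drawn from an unknown distribution, and action $a$ produces $x_a$. The learner receives tuples $(s,a,r)$ from an unknown behavioral policy $\pi_b$. It must come within $\epsilon$ of the best policy satisfying $\pi(a\mid s)\le2\pi_b(a\mid s)$. This is a realizable offline contextual bandit with single-policy concentrability two.

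**One-step ILfO and IL.** For noiseless binary rewards, these are selection and one-step RL, respectively, with the promise that the demonstrator always earns reward one. Labels are then redundant, and the goal is $J(\hat\pi)\ge1-\epsilon$. The promise corresponds to labeling expert data with $R_{\max}$ in MAHALO.

## 4 Pessimistic Regression

### 4.1 Solution Concept

Consider the absolute-pessimism version of MAHALO (Li et al., 2023, Appendix D). If the critic is the exact value function of the candidate reward $g$, the followers' population objective is
$$\mathcal L(g)=\mathbb E_{d}[g]+\alpha\,\mathbb E_\nu[(g-r)^2],\qquad d=d^\pi .$$
We do not require a minimizer. It is enough to do almost as well as the true reward.

**Definition 4.1 (Pessimistic regression).** Given $\alpha\ge1$, labeled samples from $\nu$, and unlabeled samples from an arbitrary $d$, return a $[0,1]$-valued $h$ with $\mathcal L(h)\le\mathcal L(R)+\epsilon$. Equivalently,
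$$\mathbb E_d[h-R]+\alpha\,\mathbb E_\nu[(h-R)^2]\le\epsilon. \tag{2}$$

For large $\alpha$, such an $h$ is accurate on $\nu$ and, on average, does not overestimate on $d$. With finitely many candidate mean functions, empirical minimization solves (2) with a sample size logarithmic in their number. The question is the running time.

### 4.2 Theoretical Properties

**Theorem 4.2 (Equivalence).** For every reward class, if one of the following problems has an efficient algorithm, then all four do:

1. selection;
2. one-step RL;
3. general PLfO, given a solver;
4. pessimistic regression.

The reductions never evaluate or search the reward class. They require no closure property and allow any label noise in $[0,1]$.

**Theorem 4.3 (Imitation).** For every noiseless binary class, the problems in Theorem 4.2 are also equivalent to one-step ILfO, to one-step IL, and to negative reliable learning.

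For example, Kalai, Kanade and Mansour (2012) show that reliably learning conjunctions without false positives would yield a PAC learner for DNF formulas. By complementation, an efficient ILfO algorithm for disjunction rewards would also yield one.

Now fix a continuous, nondecreasing, piecewise-linear link $\sigma:[-1,1]\to[0,1]$ with finitely many pieces and rational breakpoints and values. Let $\mathcal G_\sigma$ contain all label laws with
$$R(x)=\sigma(\langle\theta,x\rangle),\qquad \theta,x\in\mathbb R^n,\quad \|\theta\|_2,\|x\|_2\le1 .$$
A *raised plateau* is an interval of positive length on which $\sigma$ is constant and larger than $\sigma(-1)$.

**Theorem 4.4 (Dichotomy).**

1. If $\sigma$ has no raised plateau, all four problems in Theorem 4.2 have efficient algorithms for $\mathcal G_\sigma$.
2. If $\sigma$ has a raised plateau and Assumption 2.1 holds, none has an efficient algorithm, even with noiseless labels. One-step RL remains hard when the behavioral policy is promised to be optimal.

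Ordinary realizable regression is efficient for every such link (Kakade et al., 2011). Polynomially many samples also suffice for (2), by empirical minimization over a cover of the unit ball. Part 2 is therefore a gap between computation and statistics.

The links $\max(t,0)$ and $1+\min(t,0)$ fall on opposite sides of the dichotomy. Their reward classes are exchanged by $r\mapsto1-r$. Hence, under LWE, no supervised problem whose complexity is invariant under this reflection can characterize offline RL with partial coverage. This excludes both realizable and agnostic least squares.

### 4.3 Realizing the Reductions

**From policies to rewards.** Suppose that a distribution $D$ has a lower mean reward than $\nu$. We show that a policy learner then yields a function that weakly distinguishes $D$ from $\nu$. Next, we write the gradient of a smoothed $\mathcal L$ as a multiple of $D-\nu$, plus a term that we can estimate, for a distribution $D$ that we can sample. The distinguishing function becomes a descent direction, and repeated descent solves (2).

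**From rewards to policies.** Pessimistic regression answers a distribution with a reward, and the solver answers a reward with a policy. Neither is a no-regret learner. Algorithm 1 connects them through two auxiliary functions, updated pointwise.

> **Algorithm 1.** General PLfO from pessimistic regression
>
> Set $\epsilon_0=\epsilon/(4B+2C)$, $\alpha=2/\epsilon_0^2$, $T=\lceil4B/\epsilon\rceil^2$, and $v_1=y_1=0$. For $t=1,\dots,T$:
>
> 1. Define $d_t$ by drawing $z\sim\mu$ and keeping its observation with probability $v_t(z)/B$. If it is not kept, output a fresh $x\sim\nu$.
> 2. Obtain $h_t$ by pessimistic regression on $(\nu,d_t)$ with parameters $\alpha,\epsilon_0$.
> 3. Obtain $(\pi_t,w_t)$ by calling the solver on $y_t$.
> 4. Set $v_{t+1}=\mathrm{clip}_{[0,B]}\big(v_t+B(h_t-y_t)/\sqrt T\big)$.
> 5. Set $y_{t+1}=\mathrm{clip}_{[0,1]}\big(y_t+(v_t-w_t)/(B\sqrt T)\big)$.
>
> Return the policy that picks a uniform $t$ at the start and follows $\pi_t$.

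**Summary.** Pessimistic regression captures the computational cost of partial reward coverage, up to polynomial factors that we have not optimized. The statements concern worst-case distributions, and the hardness uses inverse-polynomial accuracy. In multi-step problems, the cost of learning the dynamics remains inside the solver.

## A Related Work

**Offline RL and IL.** Xie et al. (2021), Cheng et al. (2022) and Li et al. (2023) assume a subroutine that optimizes a pessimistic objective. Efficient pessimism is available for linear models (Jin et al., 2021; Hu et al., 2023). Wang et al. (2024) reduce it to classification when the behavioral probabilities are known. Joshi et al. (2025) show that one-step IL needs a number of demonstrations logarithmic in the size of the reward class. Theorem 4.3 characterizes efficient learning in the two-action version of their binary, always-correct setting.

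**Computation in RL.** Golowich et al. (2024) separate online exploration from regression under a cryptographic assumption. Rohatgi and Foster (2025) identify a minimal oracle for reward-free exploration in block MDPs. We ask the corresponding question for offline data with partial reward coverage.

**Learning under distribution shift.** The closest results concern binary classification. Goldwasser et al. (2020) introduce PQ learning, in which a classifier may abstain on shifted test points. Kalai and Kanade (2021) prove it equivalent to reliable learning on both sides. Klivans et al. (2026) obtain PQ learners by boosting learners that may reject an entire test distribution. Our policy learners neither predict nor report a shift, and our rewards may be real-valued and noisy. The resulting primitive is one-sided and holds on average. Goel et al. (2017) study reliable learning of ReLUs with arbitrary labels, whereas our labeled data are realizable.

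**Techniques.** Lemma B.1 is the standard hybrid argument, used to pass from refutation to learning by Vadhan (2017) and Kothari and Livni (2018). Lemma B.3 scores points by their wins, as in Balcan et al. (2008). Proposition B.5 uses functional gradient descent with weak distinguishers (Friedman, 2001; Trevisan et al., 2009). Algorithm 1 uses online gradient descent (Zinkevich, 2003) and is related to playing games with inexact oracles (Kakade et al., 2009). Representing lattice decryption by quadratic thresholds goes back to Klivans and Sherstov (2009).

## B Theoretical Analysis

All estimates and calls use fresh samples. Each reduction makes polynomially many of them, so we divide $\delta$ among them and argue on the event that all succeed. Subroutines are stopped at their time bounds, with a default output if necessary. Reweighted distributions are sampled by rejection. When acceptance depends only on $x$, the accepted labels keep their original conditional law.

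An *auditor* receives $\Delta>0$, labeled samples from $\nu$, and unlabeled samples from $D$. In time $\mathrm{poly}(n,1/\Delta,1/\delta)$ it returns a $[0,1]$-valued $f$ such that, with probability at least $1-\delta$,
$$\mathbb E_\nu R-\mathbb E_DR\ge\Delta\quad\Longrightarrow\quad\mathbb E_\nu f-\mathbb E_Df\ge\kappa .$$
Its *edge* $\kappa\ge1/\mathrm{poly}(n,1/\Delta)$ is known and does not depend on $\delta$.

### B.1 Auxiliary Lemmas

**Lemma B.1.** An efficient selection algorithm yields an auditor.

*Proof.* Run the algorithm with accuracy $\Delta/8$ and failure probability $1/8$, with labeled data from $\nu$. Let $N$ bound its sample size. Write $A(u_1,\dots,u_{2N})$ for the probability that its output assigns to action zero, when the first $N$ arguments are presented as samples from $D_0$ and the rest as samples from $D_1$.

Suppose that $\mathbb E_\nu R-\mathbb E_DR\ge\Delta$. Then $\mathbb EA\ge(7/8)^2>3/4$ under $\nu^N\times D^N$, and likewise $\mathbb EA<1/4$ under $D^N\times\nu^N$. Pass between these laws by switching the coordinates one at a time.

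Choose $j$ uniformly from $\{1,\dots,2N\}$. Draw and fix the labeled data, the coins, and all coordinates except $j$, with exactly the coordinates before $j$ switched. Let $f_0$ be the resulting function of $u_j$ if $j\le N$, and one minus that function otherwise. By telescoping,
$$\mathbb E\big[\mathbb E_\nu f_0-\mathbb E_Df_0\big]\ge\frac1{4N}.$$
By Hoeffding's inequality, the average of $O(N^2\log(2/\delta))$ independent copies of $f_0$ has edge at least $1/(8N)$. ∎

One-step RL needs a different argument. Its learner may do well by picking good individual observations, without distinguishing the two distributions.

Given a one-step policy, let $W(x,x')$ be the probability that it picks $x$ when the two observations are presented in random order. Thus $W(x,x')+W(x',x)=1$. For a distribution $P$ that we can sample, the *win rate* $\mathbb E_{x'\sim P}W(\cdot,x')$ can be approximated by averaging over $K$ opponents. Under any fixed distribution, the expected $L_1$ error is at most $K^{-1/2}$. Markov's inequality then gives any inverse-polynomial accuracy and failure probability.

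The next lemma handles a region on which the labeled rewards are nearly constant.

**Lemma B.2 (Halving).** Suppose that one-step RL is efficient. Let $F_0$ be a $[0,1]$-valued circuit, let $\kappa\le1/6$, and put $j=\lceil3\ln(1/\kappa)\rceil$. A polynomial-time procedure either returns $f$ with $\mathbb E_\nu f-\mathbb E_Df\ge\kappa$, or stops without a function. In the latter case, for every $v\in[0,1]$,
$$\mathbb E_\nu[F_0R]-\mathbb E_D[F_0R]\le(2j+1)\,\mathbb E_\nu\big[F_0|R-v|\big]+(2j+17)\kappa. \tag{3}$$

*Proof.* At stage $t=0,1,\dots$, estimate $m_t=\mathbb E_\nu F_t$ and $m_t'=\mathbb E_DF_t$ to within $\kappa$.

- If the estimates differ by more than $3\kappa$, return $F_t$ or $1-F_t$, according to the sign. Otherwise $|m_t-m_t'|\le5\kappa$.
- If the estimate of $m_t$ is at most $8\kappa$, stop. In this case $m_t'\le12\kappa$.

If neither case applies, then $m_t\ge7\kappa$ and $2\kappa\le m_t'\le2m_t$. We can therefore sample $\nu_t=F_t\nu/m_t$ with labels, and $D_t=F_tD/m_t'$ without labels.

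Form an RL instance by presenting $x\sim\nu_t$ and $x'\sim D_t$ in random order. Log the position of $x$ as the action, together with its label. The behavioral policy is the conditional law of that position given the pair, and its value is $\mathbb E_{\nu_t}R$. Run the learner with accuracy $\kappa$. Since it competes with the behavioral policy,
$$\mathbb E\big[W(x',x)\,(R(x)-R(x'))\big]\le\kappa. \tag{4}$$
Let $f_t(x')$ approximate $\mathbb E_{x\sim\nu_t}W(x',x)$ to within $\kappa$ in both $L_1(\nu_t)$ and $L_1(D_t)$. Set $F_{t+1}=F_t(1-f_t)$.

The exact win rate has mean $1/2$ under $\nu_t$. Hence $m_{t+1}\le(1/2+\kappa)m_t\le2m_t/3$, and the procedure ends at some stage $T\le j$.

Suppose that it stops without a function. Put $e=\mathbb E_\nu[F_0|R-v|]$. By (4), and because $F_t\le F_0$,
$$\mathbb E_D[F_tf_t(v-R)]\le m_t'\big(2\kappa+\mathbb E_{\nu_t}|R-v|\big)\le2\kappa+2e .$$
Since $F_0=F_T+\sum_{t<T}F_tf_t$, we obtain $\mathbb E_D[F_0(v-R)]\le12\kappa+2j(\kappa+e)$. Adding $\mathbb E_\nu[F_0(R-v)]\le e$ and $v(m_0-m_0')\le5\kappa$ proves (3). ∎

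We now use the learner to find suitable regions.

**Lemma B.3 (Sorting).** Suppose that one-step RL is efficient. For any integer $k\ge1$, in time $\mathrm{poly}(n,k,1/\delta)$ we can construct a function $\hat u$ with values in a grid of polynomial size in $[0,1]$, with the following property. There is a partition of $[0,1]$ into intervals $I_0,\dots,I_k$, possibly empty, such that
$$\sum_{i=0}^k\mathbb E_\nu\big[\mathbf 1\{\hat u\in I_i\}\,|R-i/k|\big]\le2/k .$$

*Proof.* Put $\beta=1/(10k^2)$. Run the learner with accuracy $\beta^2$ on pairs from $\nu\times\nu$, logged with uniform actions. Every policy is covered, so
$$2\,\mathbb E\big[W(x,x')\,(R(x')-R(x))_+\big]\le\beta^2 .$$
Let $u(x)=\mathbb E_{x'\sim\nu}W(x,x')$. Let $\hat u$ be a rounded empirical win rate with $\mathbb E_\nu|\hat u-u|\le\beta^2$.

For the analysis, assign $x$ the level $c(x)=\lfloor kR(x)+U\rfloor$, with $U$ uniform on $[0,1)$. We have $\Pr_U[c(x)<c(x')]\le k(R(x')-R(x))_+$. We can therefore fix $U$ so that
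$$\omega:=\mathbb E\big[W(x,x')\,\mathbf 1\{c(x)<c(x')\}\big]\le k\beta^2/2 .$$
Let $P_i=\nu(c<i)$. For $x$ of level $i$, define
$$u^\circ(x)=P_i+\mathbb E_{x'\sim\nu}\big[W(x,x')\,\mathbf 1\{c(x')=i\}\big].$$
This would be the win rate if the higher level always won. Thus $\mathbb E_\nu|u-u^\circ|\le2\omega$. By Markov's inequality, $|\hat u-u^\circ|\le\beta$ outside a set of mass at most $(k+1)\beta$.

Let $E$ be the set of level-$i$ points with $u^\circ\le P_i+\beta$. Counting wins inside $E$ gives $\nu(E)^2/2\le\beta\nu(E)$, so $\nu(E)\le2\beta$. Counting losses gives the same bound for level-$i$ points with $u^\circ\ge P_{i+1}-\beta$.

Consequently, $\hat u(x)\in(P_{c(x)},P_{c(x)+1})$ outside a set of mass at most $5(k+1)\beta\le1/k$. Take $I_i=[P_i,P_{i+1})$, closing the last interval. The claim follows from $|R(x)-c(x)/k|\le1/k$. ∎

**Lemma B.4.** An efficient one-step RL algorithm yields an auditor.

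*Proof.* Apply Lemma B.3 with $k\ge3$, and put $\kappa=k^{-2}$. The intervals $I_i$ are unknown, but the grid has only polynomially many intervals $I$. Apply Lemma B.2 to every $F_0=\mathbf 1\{\hat u\in I\}$, and return any function found.

If none is found, sum (3) over $I_0,\dots,I_k$ with $v=i/k$. This gives
$$\mathbb E_\nu R-\mathbb E_DR\le\frac{2(2j+1)}k+\frac{(k+1)(2j+17)}{k^2}=O\Big(\frac{\log k}k\Big).$$
For $k=\lceil c_0/\Delta^2\rceil$ with a large absolute constant $c_0$, the right side is less than $\Delta$. ∎

### B.2 Main Results

**Proposition B.5.** An auditor yields efficient pessimistic regression. It is called only with the given labeled distribution $\nu$.

*Proof.* Let $\psi(t)=\int_0^t\mathrm{clip}_{[0,1]}(2u/\epsilon)\,du$, which vanishes for $t\le0$. Define a smoothed objective and its derivative by
$$\Phi(h)=\mathbb E_d\,\psi(h)+\alpha\,\mathbb E_\nu(h-R)^2,$$
$$\Gamma_h(f)=\mathbb E_d[\psi'(h)f]+2\alpha\,\mathbb E_\nu[(h-r)f].$$
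The quantity $\Gamma_h(f)$ can be estimated from samples.

*Descent.* Put $\Lambda=2/\epsilon+2\alpha$. Clipping to $[0,1]$ never increases $\Phi$, and $\psi'$ is $(2/\epsilon)$-Lipschitz. Thus, if $|f|\le1$ and $\Gamma_h(f)\ge\tau>0$,
$$\Phi\big(\mathrm{clip}_{[0,1]}(h-\tau f/\Lambda)\big)\le\Phi(h)-\frac{\tau^2}{2\Lambda}. \tag{5}$$
For $h\in[0,1]$, we have $\psi'(h)h\ge h-\epsilon/2$ and $\psi'(h)R\le R$. Therefore, if $h$ violates (2),
$$\Gamma_h(h-R)\ge\mathbb E_d[h-R]+2\alpha\,\mathbb E_\nu(h-R)^2-\epsilon/2>\epsilon/2. \tag{6}$$

*Sampling the derivative.* Put $S=1+4\alpha$, and sample a distribution $D_h$ as follows.

- With probability $1/S$, draw $x\sim d$ and keep it with probability $\psi'(h(x))$.
- Otherwise, draw a labeled sample $(x,r)$ and keep $x$ with probability $(1+h(x)-r)/2$.
- If the point is not kept, output a fresh $x\sim\nu$.

Labels affect this sampler, which is harmless because the auditor needs no labels for $D_h$. The kept points have measure $\big(\psi'(h)d+2\alpha(1+h-R)\nu\big)/S$. Hence, for every $f$,
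$$\Gamma_h(f)=S\big(\mathbb E_{D_h}f-\mathbb E_\nu f\big)+\Gamma_h(1)\,\mathbb E_\nu f. \tag{7}$$

*The algorithm.* Set $\Delta=\epsilon/(4S)$, let $\kappa$ be the auditor's edge, and put $\tau=\min(\epsilon/24,\kappa/2)$. Start from $h=0$. In each round, call the auditor on $(\nu,D_h)$ to obtain $f$. Estimate $\Gamma_h$ to within $\tau$ in the four directions $1,-1,h,-f$. If some estimate is at least $2\tau$, make the update (5) in that direction. Otherwise return $h$.

Since $\Phi\ge0$ and $\Phi(0)\le\alpha$, there are at most $2\alpha\Lambda/\tau^2$ updates. Each adds polynomially many gates to the circuit for $h$. The algorithm is therefore efficient.

At termination, $\Gamma_h$ is below $3\tau$ in all four directions. Suppose that $h$ violates (2). Then (6) and (7) give
$$S\big(\mathbb E_\nu R-\mathbb E_{D_h}R\big)=-\Gamma_h(R)+\Gamma_h(1)\,\mathbb E_\nu R>\epsilon/2-6\tau\ge S\Delta .$$
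The auditor's guarantee applies, so (7) yields $\Gamma_h(-f)\ge S\kappa-3\tau\ge7\tau$. This contradicts termination. ∎

**Proposition B.6.** Given efficient pessimistic regression and a $\xi$-solver, Algorithm 1 is efficient and satisfies $J(\hat\pi)\ge J(\pi^*)-\epsilon-2\xi$.

*Proof.* Guarantee (2) gives $\alpha\,\mathbb E_\nu(h_t-R)^2\le2$, so $\mathbb E_\nu|h_t-R|\le\epsilon_0$. It also gives $\mathbb E_{d_t}[h_t-R]\le\epsilon_0$. Coverage and the definition of $d_t$ now imply
$$\mathbb E_\mu[w^*(R-h_t)]\le C\epsilon_0,\qquad\mathbb E_\mu[v_t(h_t-R)]\le2B\epsilon_0. \tag{8}$$

Consider a scalar recursion $u_{t+1}=\mathrm{clip}_{[0,M]}(u_t+\eta g_t)$ with $|g_t|\le G$. Expanding $(u_{t+1}-u)^2$ and telescoping shows that, for every $u\in[0,M]$,
$$\sum_{t=1}^T(u-u_t)g_t\le\frac{M^2}{2\eta}+\frac{\eta TG^2}2 .$$
Apply this at each transition to steps 4 and 5, with comparators $w^*$ and $R$:
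$$\sum_t(w^*-v_t)(h_t-y_t)\le B\sqrt T,\qquad\sum_t(R-y_t)(v_t-w_t)\le B\sqrt T. \tag{9}$$
Direct expansion verifies the identity
$$\begin{aligned}(w^*-w_t)R={}&(w^*-v_t)(h_t-y_t)+(R-y_t)(v_t-w_t)\\&+w^*(R-h_t)+v_t(h_t-R)+(w^*-w_t)y_t .\end{aligned}$$
Take expectations under $\mu$ and average over $t$. By (1), (8) and (9),
$$J(\pi^*)-\frac1T\sum_tJ(\pi_t)\le\frac{2B}{\sqrt T}+(C+2B)\epsilon_0+2\xi\le\epsilon+2\xi .$$
To evaluate $v_t$ or $y_t$, replay the recursion at the given transition. This takes $O(t)$ evaluations of the stored functions. ∎

**Proof of Theorem 4.2.** Lemmas B.1 and B.4, with Proposition B.5, give $1\Rightarrow4$ and $2\Rightarrow4$. Proposition B.6 gives $4\Rightarrow3$.

For $3\Rightarrow1$, let $\mu$ use a uniform action. Implement the solver by estimating the mean of $y$ under each action to within $\epsilon/8$. Return the empirically better action $\hat a$ and $w=2\cdot\mathbf 1\{a=\hat a\}$. This satisfies (1) with $\xi=\epsilon/4$. Run the PLfO algorithm with $B=2$, $C=1$ and accuracy $\epsilon/2$.

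For $4\Rightarrow2$, generate $\mu$ by attaching a uniform action to a fresh initial pair. Let $\nu$ be the law of the logged observation. The best covered policy satisfies $B=C=2$. Run Algorithm 1 with the exact solver that picks the action with larger $y_t$ at each state and sets $w_t=2\cdot\mathbf 1\{a=\pi_t(s)\}$. All functions and policies can be evaluated in polynomial time by replaying the recursion on both actions of the given state. ∎

**Proof of Theorem 4.3.** Labeling demonstrations with one reduces ILfO to selection and IL to one-step RL.

Conversely, restrict attention to distributions $\nu$ on which $R=1$. The two instances on which Lemma B.1 needs a guarantee are then ILfO instances. Every instance in Lemma B.2 is an IL instance. Taking $F_0=1$ and $v=1$ makes the right side of (3) equal to $(2j+17)\kappa$, which is below $\Delta$ when $\kappa$ is a small constant times $\Delta^2$. So either imitation algorithm yields an auditor for these $\nu$. By Proposition B.5, it yields pessimistic regression for them.

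This restricted regression gives reliable learning. By estimating $\Pr(b=1)$, we either certify that one label has probability at most $\epsilon$, or that both have probability at least $\epsilon/2$. In the first case, always predict the other label. In the second, let $\nu$ and $d$ be the laws of $x$ given $b=1$ and $b=0$. Let $R$ have the smallest false-positive rate among members of $\mathcal G$ with no false negatives. Then $R=1$ on $\nu$, so we can supply its labels. Solving (2) with $\alpha=2/\epsilon^2$ gives $\mathbb E_\nu[1-h]\le\epsilon$ and $\mathbb E_dh\le\mathbb E_dR+\epsilon$, as required.

Finally, reliable learning gives unrestricted pessimistic regression. With probability $\alpha/(1+\alpha)$, supply a labeled sample from $\nu$. Otherwise supply $(x,0)$ with $x\sim d$. The true reward has no false negatives on this distribution. Adding the learner's two guarantees at accuracy $\epsilon/(2+2\alpha)$ gives
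$$\mathbb E_dh+\alpha\,\mathbb E_\nu|h-R|\le\mathbb E_dR+\epsilon,$$
which implies (2). ∎

## C Generalized Linear Rewards

### C.1 Proof of Theorem 4.4, Part 1

Without a raised plateau, $\sigma$ is constant on some $[-1,t_0]$ and has slope at least some $\lambda>0$ on $[t_0,1]$. Let $L\ge1$ be a Lipschitz constant. We construct $h\le R$ with $\mathbb E_\nu[R-h]\le\epsilon/\alpha$. This solves (2) for every $d$, and Theorem 4.2 gives the rest. The parameters $\eta,\rho,\zeta\in(0,1)$ are chosen at the end.

We first run regression with the matching loss (Auer et al., 1995),
$$\mathcal M(u)=\mathbb E\Big[\int_0^{\langle u,x\rangle}\sigma(t)\,dt-r\langle u,x\rangle\Big].$$
This loss is convex, and its stochastic gradients have norm at most one. Monotonicity and the Lipschitz bound give
$$\mathcal M(u)-\mathcal M(\theta)\ge\frac1{2L}\,\mathbb E_\nu\big(\sigma(\langle u,x\rangle)-R\big)^2 .$$
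After $N$ steps, averaged projected stochastic gradient descent has expected excess loss $O(N^{-1/2})$. By Markov's inequality, polynomial time suffices to find $\|\hat\theta\|\le1$ with $\mathbb E_\nu(\sigma(\langle\hat\theta,x\rangle)-R)^2\le\zeta$.

Put $e=\hat\theta-\theta$ and $A=\{x:\langle\hat\theta,x\rangle\ge t_0+\eta\}$. For $x\in A$,
$$|\sigma(\langle\hat\theta,x\rangle)-R(x)|\ge\lambda\min(|\langle e,x\rangle|,\eta)\ge\frac{\lambda\eta}2|\langle e,x\rangle| .$$
Let $\Sigma=\mathbb E_\nu[\mathbf 1_Axx^\top]$. If $\zeta\le\rho\lambda^2\eta^2/4$, then $e^\top\Sigma e\le\rho$.

Estimate $\Sigma$ to within $\rho$ in operator norm and add $2\rho I$. The resulting matrix satisfies $\Sigma+\rho I\preceq M\preceq\Sigma+3\rho I$, so $e^\top Me\le13\rho$. Define
$$A'=\{x\in A:13\rho\,x^\top M^{-1}x\le\eta^2\},\qquad h(x)=\begin{cases}\sigma(\langle\hat\theta,x\rangle-\eta),&x\in A',\\ \sigma(-1),&x\notin A'.\end{cases}$$
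By Cauchy–Schwarz, $|\langle e,x\rangle|\le\eta$ on $A'$. Hence $h\le R$ everywhere, and $R-h\le2L\eta$ on $A'$.

Outside $A$, we have $R-h\le|R-\sigma(\langle\hat\theta,x\rangle)|+L\eta$. Since $\mathrm{tr}(M^{-1}\Sigma)\le n$, Markov's inequality gives $\nu(A\setminus A')\le13\rho n/\eta^2$. Altogether,
$$\mathbb E_\nu[R-h]\le2L\eta+\sqrt\zeta+13\rho n/\eta^2 .$$
Choosing $\eta$, then $\rho$, then $\zeta$ inverse-polynomially small makes this at most $\epsilon/\alpha$. ∎

### C.2 Proof of Theorem 4.4, Part 2

We first construct a hard binary class. Represent residues by $\{0,\dots,q-1\}$. For $u=(\mathbf a,b)$, let $L_{\mathbf s}(u)=\langle\mathbf a,\mathbf s\rangle-b$, computed over the integers. Its values lie in a fixed interval containing at most $\ell q^2$ integers. Let $\mathcal H$ consist of the noiseless rewards
$$g_{\mathbf s,m}(u)=\mathbf 1\{L_{\mathbf s}(u)\ne m\},$$
with $m$ in this interval.

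Fix $\mathbf s$. For uniform $u$, the event $L_{\mathbf s}(u)\equiv\lfloor q/2\rfloor\pmod q$ has probability $1/q$. Some integer $m$ in this residue class therefore has probability at least $1/(\ell q^3)$. An LWE sample never lands in this residue class, because $|e|\le q/4$. Thus $g_{\mathbf s,m}=1$ on LWE samples, while its mean on uniform samples is at most $1-1/(\ell q^3)$.

Suppose that one-step ILfO is efficient for $\mathcal H$. Given challenge samples, choose a random action $a^*$. Use challenge samples for that action and for the demonstrations, and uniform samples for the other action. Run the learner with $\epsilon=1/(8\ell q^3)$ and $\delta=1/8$, and draw an action from its policy.

On an LWE challenge, the action equals $a^*$ with probability at least $3/4$. On a uniform challenge, the data are independent of $a^*$, so the probability is $1/2$. This contradicts Assumption 2.1. By Theorem 4.3, one-step IL is also hard for $\mathcal H$.

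It remains to embed $\mathcal H$ in $\mathcal G_\sigma$. Let $[t_0,t_1]$ be a maximal raised plateau. Then $|t_0|<1$, and $\sigma$ has some slope $\lambda>0$ immediately to the left of $t_0$. Choose a dyadic $c\in(|t_0|,1)$. Put $\bar u=(\mathbf a,b,1)$ and $v=(\mathbf s,-1,-m)$, and let $\mathbf e$ be the last coordinate vector. Define
$$x(u)=(c,\ \rho\,\bar u\otimes\bar u),\qquad\theta=\big(t_0/c,\ \rho\,(v\otimes v-\mathbf e\otimes\mathbf e)\big).$$
These vectors have dimension $(\ell+2)^2+1$, and
$$\langle\theta,x(u)\rangle=t_0+\rho^2\big((L_{\mathbf s}(u)-m)^2-1\big).$$
Choose a dyadic $\rho=1/\mathrm{poly}(\ell)$, independent of $\mathbf s$ and $m$, such that both vectors have norm at most one, $\rho^2\ell^2q^4\le t_1-t_0$, and $\sigma$ is linear on $[t_0-\rho^2,t_0]$. Then
$$\sigma(\langle\theta,x(u)\rangle)=\sigma(t_0)-\lambda\rho^2\big(1-g_{\mathbf s,m}(u)\big).$$

The map $u\mapsto x(u)$ is efficient and does not use the secret. Labeling every demonstration with $\sigma(t_0)$ therefore turns an IL instance for $\mathcal H$ into a noiseless one-step RL instance for $\mathcal G_\sigma$, with an optimal behavioral policy. Regret is multiplied by the inverse-polynomial factor $\lambda\rho^2$. Hence this RL problem has no efficient algorithm. Applying Theorem 4.2 to the noiseless subclass of $\mathcal G_\sigma$ proves the same for the other three problems. ∎
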